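# Dot Products and Matrix Products Modulo Very Large Composites

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed non-prime-power modulus $m$, Grolmusz computed 1-a-strong representations of the length-$n$ dot product and of the $n\times n$ matrix product with $n^{o(1)}$ multiplications. We ask how large $m$ may be. We prove that $n^{o(1)}$ multiplications suffice for every non-prime-power $m$ with at most $2^{(\log n)^{o(1)}}$ digits. If $m$ has a fixed number $r\ge2$ of prime divisors, then the trivial bound $\lceil n^{1/r}\rceil$ for the dot product can be lowered to $n^{1/(2r)+\varepsilon}$ whenever $m$ has at most $n^{c}$ digits, where $c=c(r,\varepsilon)>0$. For almost all products of $r$ primes with $Cn^2$ digits, where $C$ is a large constant, the trivial bound is exactly optimal for bilinear circuits.

## 1 Introduction

Strassen [Str69] discovered that two $n\times n$ matrices can be multiplied with fewer than $n^3$ multiplications. The exponent $\omega$ of this problem over the complex numbers is now known to lie between $2$ and $9/4$ [Ope26]. Grolmusz [Gro03a] studied a relaxed problem modulo a composite number $m$. The output may contain surplus monomials, provided that each of them vanishes modulo some prime-power factor of $m$. He computed such a *1-a-strong representation* with $n^{o(1)}$ multiplications for the dot product, and with $n^{2+o(1)}$ multiplications for the matrix product. He later reduced the second bound to $n^{o(1)}$ as well [Gro03b].

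In these theorems the modulus is fixed, and the proofs need its primes to be small. They rest on the polynomials of Barrington, Beigel and Rudich [BBR94], which reduce a Hamming distance of size about $\log n$ or less modulo powers of the primes of $m$. The related constructions of Frankl and Wilson [FW81], Alon [Alo98], and Lubetzky and Stav [LS09] treat an intersection size in the same way. Gopalan [Gop14] explained constructions of this kind by pairs of symmetric polynomials. Once the primes exceed $\log n$, nothing is reduced and the gain disappears. What remains is a trivial bound of $\lceil n^{1/r}\rceil$ for the dot product, where $r$ is the number of prime divisors of $m$. We know of no earlier improvement of this bound by a power of $n$ for such moduli.

We show that small primes are not needed. For fixed $r\ge2$, our bounds for the dot product are the following.

| number of digits of $m$ | multiplications | valid for |
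|---|---|---|
| at most $2^{(\log n)^{o(1)}}$ | $n^{o(1)}$ | all $m$ |
| at most $2^{c(\log n)^{1/k}}$, $c=c(r,k,\varepsilon)>0$ | at most $n^{2^{-k}/r+\varepsilon}$ | all $m$ |
| at least $Cn^2$ | exactly $\lceil n^{1/r}\rceil$, on bilinear circuits | almost all products of $r$ primes |

The first line includes all moduli of size polynomial or quasi-polynomial in $n$, and it holds for the matrix product too. The second line with $k=1$ and the third line locate the limit of the phenomenon. A power saving over the trivial bound is available for all moduli with up to $n^{c}$ digits, and for almost none with $Cn^2$ digits. We do not improve the bounds for fixed $m$, and we do not determine the exact range in which $n^{o(1)}$ multiplications suffice.

The upper bounds come from non-symmetric polynomials for the OR function. We build a pair on $O(\log\log m)$ variables in which one degree is tiny and the other is about half the number of variables. A composition then halves the larger relative degree repeatedly.

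Some of the tools are borrowed. The passage from polynomials to matrices is that of [Gro00, Gop14]. The signed distributions of Section 4 are modular versions of the dual witnesses used for approximate degree and secret sharing [She13, BIVW16]. In matroid theory, Brylawski [Bry82] encoded a large characteristic in a configuration of logarithmic size, and Bell, Funk, Kim and Mayhew [BFKM20] bounded the exceptional characteristics by an effective Nullstellensatz. We use both ideas.

## 2 Preliminaries

We write $\log$ for the binary logarithm and $[n]=\{1,\dots,n\}$. If $m=p_1^{e_1}\cdots p_r^{e_r}$ with distinct primes $p_h$, then the numbers $p_h^{e_h}$ are the *prime-power factors* of $m$.

**Definition 1 ([Gro03a])** *A polynomial $g$ over $Z_m$ is a 1-a-strong representation of $f$ if every monomial of $f$ has the same coefficient in $g$ as in $f$, and every other coefficient of $g$ vanishes modulo at least one prime-power factor of $m$. A matrix of polynomials is represented entry by entry.*

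As in [Gro03a], we use bilinear $\Sigma\Pi\Sigma$ circuits. Each multiplication gate multiplies a linear form in the first input by a linear form in the second, and the outputs are linear combinations of these products. Let $\mathrm{DP}_m(n)$ be the least number of multiplication gates in such a circuit for a 1-a-strong representation of $\sum_{i=1}^n x_iy_i$. Let $\mathrm{MP}_m(n)$ be the corresponding number for the product of two $n\times n$ matrices.

**Example 2** *Modulo 6, the polynomial*
$$(x_1+3x_2+4x_3)(y_1+3y_2+4y_3)+(4x_2+3x_3+x_4)(4y_2+3y_3+y_4)$$
*shows that $\mathrm{DP}_6(4)\le2$.*

The *rank* of a matrix $W$ over a commutative ring is the least $t$ for which $W=XY$, where $X$ has $t$ columns. Rank is subadditive, and it is submultiplicative under Kronecker products. By the Chinese remainder theorem, the rank over $Z_m$ is the maximum of the ranks modulo the prime-power factors.

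Call a square matrix over $Z_m$ *admissible* if its diagonal entries are 1 and every other entry vanishes modulo some prime-power factor. Then $\mathrm{DP}_m(n)$ is the least rank of an admissible $n\times n$ matrix. In particular, it is non-decreasing in $n$.

The earlier bounds are these.

**Theorem 3 ([Gro03a, Gro03b])** *For fixed $m$ with $r\ge2$ distinct prime divisors, both $\mathrm{DP}_m(n)$ and $\mathrm{MP}_m(n)$ are at most*
$$\exp\left(O\left((\log n)^{1/r}(\log\log n)^{1-1/r}\right)\right).$$
□

Let $R_m(t)$ be the bilinear complexity of the exact product of two $t\times t$ matrices over $Z_m$. The upper bound in part (ii) of the next lemma is the compression argument of [Gro03b].

**Lemma 4** *(i) If $m$ has $r$ distinct prime divisors, then $\mathrm{DP}_m(n)\le\lceil n^{1/r}\rceil$.*

*(ii) $\mathrm{DP}_m(n)\le \mathrm{MP}_m(n)\le R_m(\mathrm{DP}_m(n))\le \mathrm{DP}_m(n)^3$.*

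**Proof:** (i) Index the rows and columns by $[t]^r$, where $t=\lceil n^{1/r}\rceil$. Modulo the $h$-th prime-power factor, let entry $(i,j)$ be 1 if $i_h=j_h$ and 0 otherwise. This matrix is admissible and has rank at most $t$.

(ii) For the first inequality, keep one row of $A$ and one column of $B$, and set the other variables to zero. For the second, let $W=XY$ be admissible of rank $t$. The coefficient of $a_{i'k}b_{k'j'}$ in entry $(i,j)$ of $WAWBW$ is $W_{ii'}W_{kk'}W_{j'j}$. It is 1 if $i=i'$, $k=k'$ and $j=j'$, and otherwise it vanishes modulo some prime-power factor. So $WAWBW$ represents $AB$. Since
$$WAWBW=X\,(YAX)(YBX)\,Y,$$
a single product of $t\times t$ matrices computes it. □

We can now state the upper bound.

**Theorem 5** *There is an absolute constant $C$ with the following property. Let $k\ge1$ and $r\ge2$ be integers, let $0<\varepsilon\le1$, and let $m$ have at least $r$ distinct prime divisors. If*
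$$\log n\ \ge\ r\left(C(k/\varepsilon)^7\log\log m\right)^k, \tag{1}$$
*then*
$$\mathrm{DP}_m(n)\le n^{(2^{-k}+\varepsilon)/r}.$$

**Corollary 6** *(i) If $m=m(n)>1$ is not a prime power and $\log m\le2^{(\log n)^{o(1)}}$, then $\mathrm{DP}_m(n)=n^{o(1)}$ and $\mathrm{MP}_m(n)=n^{o(1)}$.*

*(ii) For every $r\ge2$ and $0<\varepsilon\le1$ there is a $c>0$ such that, if $m$ has at least $r$ distinct prime divisors and $\log m\le n^c$, then*
$$\mathrm{DP}_m(n)\le n^{1/(2r)+\varepsilon}\quad\text{and}\quad \mathrm{MP}_m(n)\le n^{3/(2r)+3\varepsilon}.$$

**Proof:** For (i), fix any $k$ and take $r=2$ and $\varepsilon=2^{-k}$. Then (1) holds for large $n$, so $\mathrm{DP}_m(n)\le n^{2^{-k}}$. For (ii), take $k=1$ and $c=\varepsilon^7/(Cr)$. The bounds on $\mathrm{MP}_m(n)$ follow from Lemma 4. □

For longer moduli we have a lower bound.

**Theorem 7** *There is an absolute constant $c>0$ with the following property. Fix $r\ge2$, and let $m$ be the product of $r$ distinct primes, chosen uniformly from the primes up to $2^s$. With probability tending to 1 as $s\to\infty$, both of the following hold:*

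*(i) $\mathrm{DP}_m(n)=\lceil n^{1/r}\rceil$ for all $n\le cs^{1/2}$;*

*(ii) $\mathrm{MP}_m(n)\ge n^{\omega/r}$ for all $n\le cs^{1/6}$.*

By monotonicity, (i) rules out $n^{o(1)}$ multiplications for almost all such moduli as soon as $s\ge n^{\delta}$, for any fixed $\delta>0$. Since $3/2<2\le\omega$, Corollary 6(ii) and Theorem 7(ii) show that the matrix product also changes its behaviour at polynomially many digits.

The exponent $\omega/r$ is exact. The exponent of matrix multiplication is the same over the rationals as over the complex numbers [BCS97, Chapter 15]. Hence, for every $\varepsilon>0$, one rational algorithm applied recursively gives $R_m(t)=O(t^{\omega+\varepsilon})$ for all $m$ coprime to its denominators. For these $m$, Lemma 4 gives $\mathrm{MP}_m(n)=O(n^{(\omega+\varepsilon)/r})$.

We prove Theorem 5 in Sections 3 and 4, and Theorem 7 in Section 5.

## 3 On pairs of polynomials

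In this section and the next, $M$ and $N$ are powers of two distinct primes. The *degree* of a function on $\{0,1\}^w$ is the degree of its multilinear polynomial. The next definition is Gopalan's representation of OR [Gop14], with the two degrees recorded separately.

**Definition 8** *A $(w,\alpha,\beta)$-pair modulo $(M,N)$ consists of a function $P:\{0,1\}^w\to Z_M$ of degree at most $\alpha w$ and a function $Q:\{0,1\}^w\to Z_N$ of degree at most $\beta w$, such that $P(0)=1$, $Q(0)=1$, and for every $x\ne0$ either $P(x)=0$ or $Q(x)=0$.*

Suppose that $M$ and $N$ are primes larger than $w$, and that $P$ and $Q$ are symmetric. Then they are non-zero univariate polynomials in $x_1+\dots+x_w$, and their roots together cover $1,\dots,w$. So $\alpha+\beta\ge1$. Without symmetry one can do better, even if $M$ is doubly exponential in $w$.

**Theorem 9** *There is an absolute constant $C_0$ with the following property. For every $0<\eta\le1/4$ and $m\ge6$ there is a $w\le C_0\eta^{-6}\log\log m$ such that a $(w,\eta,\frac12+2\eta)$-pair modulo $(M,N)$ exists for all $M\le m$ and all $N$.*

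The proof is in Section 4. Here we show how to compose pairs and how to turn them into matrices.

**Lemma 10** *If there are a $(w_1,\alpha_1,\beta_1)$-pair and a $(w_2,\alpha_2,\beta_2)$-pair modulo $(M,N)$, then there is a $(w_1w_2,\ \alpha_1+\alpha_2,\ \beta_1\beta_2)$-pair modulo $(M,N)$.*

**Proof:** Let the pairs be $(P_1,Q_1)$ and $(P_2,Q_2)$. Split $x$ into blocks $x^{1},\dots,x^{w_1}$ of length $w_2$. Let $z_i=1$ if $x^i\ne0$ and $z_i=0$ otherwise. Put
$$P(x)=P_1(z)\prod_{i=1}^{w_1}P_2(x^i),\qquad Q(x)=Q_1\big(1-Q_2(x^1),\dots,1-Q_2(x^{w_1})\big),$$
where $Q_1$ is evaluated as a multilinear polynomial. Each $z_i$ has degree at most $w_2$, so $\deg P\le(\alpha_1+\alpha_2)w_1w_2$. Also $\deg Q\le\beta_1\beta_2w_1w_2$, and $P(0)=Q(0)=1$.

Suppose that $x\neq0$ and $P(x)\ne0$. Then $P_2(x^i)\ne0$ for all $i$, so $Q_2(x^i)=0$ for every non-zero block. Hence $1-Q_2(x^i)=z_i$ for all $i$, and $Q(x)=Q_1(z)$. Since $z\ne0$ and $P_1(z)\ne0$, we get $Q(x)=0$. □

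**Lemma 11** *Suppose that there is a $(w,\alpha,\beta)$-pair modulo $(M,N)$, and let $K\ge1$ be an integer. Then there are $K^w\times K^w$ matrices $\mathcal P$ over $Z_M$ and $\mathcal Q$ over $Z_N$ such that*

*(i) both have 1's on the diagonal, and in every other position at least one of them is zero;*

*(ii) their ranks are at most $2^wK^{\alpha w}$ and $2^wK^{\beta w}$, respectively.*

**Proof:** For $i,j\in[K]^w$, let $x(i,j)\in\{0,1\}^w$ mark the coordinates in which $i$ and $j$ differ. Put $\mathcal P(i,j)=P(x(i,j))$ and $\mathcal Q(i,j)=Q(x(i,j))$. Then (i) holds. Each of the at most $2^w$ monomials of $P$ gives a matrix whose row $i$ depends on at most $\alpha w$ coordinates of $i$. This matrix has at most $K^{\alpha w}$ distinct rows, which bounds its rank. The same argument applies to $Q$. □

**Proof of Theorem 5:** Let $M_1,\dots,M_r$ be distinct prime-power factors of $m$, with indices taken modulo $r$. Put $\eta=\varepsilon/(4k)$. Compose $k$ copies of the pair from Theorem 9 by Lemma 10. For every $h$ we get a $(w,\alpha,\beta)$-pair modulo $(M_h,M_{h+1})$, where
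$$w\le(C_0\eta^{-6}\log\log m)^k,\qquad \alpha=k\eta,\qquad \beta=(\tfrac12+2\eta)^k\le2^{-k}+2k\eta,$$
and $w$ does not depend on $h$. Thus $\alpha+\beta\le2^{-k}+3\varepsilon/4\le2$.

Let $K=\lceil n^{1/(rw)}\rceil\le2n^{1/(rw)}$, and let $\mathcal P_h,\mathcal Q_h$ be the matrices of Lemma 11 for the $h$-th pair. Define a matrix $W$ over $Z_m$, indexed by $([K]^w)^r$, by
$$W(i,j)\equiv \mathcal P_h(i_h,j_h)\,\mathcal Q_{h-1}(i_{h-1},j_{h-1})\pmod{M_h}\qquad(h=1,\dots,r).$$
Modulo any remaining prime-power factor, let all entries be 1.

The diagonal entries of $W$ are 1. If $i_h\ne j_h$, then $W(i,j)$ vanishes modulo $M_h$ or modulo $M_{h+1}$. So $W$ is admissible, and it has at least $n$ rows. Modulo $M_h$ it is a Kronecker product of $\mathcal P_h$, $\mathcal Q_{h-1}$ and all-one matrices. Its rank is therefore at most
$$4^wK^{(\alpha+\beta)w}\le16^w\,n^{(2^{-k}+3\varepsilon/4)/r}.$$
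With $C=4^8C_0$, condition (1) gives $\log n\ge16rw/\varepsilon$, that is, $16^w\le n^{\varepsilon/(4r)}$. □

## 4 On the basic pair

We now prove Theorem 9. We obtain $Q$ from a signed distribution that is supported on the zeros of $P$, and that polynomials of low degree modulo $N$ cannot distinguish from the origin.

**Definition 12** *Let $X$ be a finite set with a distinguished point $0$. A weighting on $X$ is a function $\mu:X\to Z_N$ with $\sum_x\mu(x)=1$. For $F:X\to Z_N$, write $\mu[F]=\sum_x\mu(x)F(x)$. We say that $\mu$ imitates the origin on $F$ if $\mu[F]=F(0)$.*

**Lemma 13** *Let $\rho$ be a weighting on $\{0,1\}^w$ with $\rho(0)=0$ that imitates the origin on all monomials of degree at most $D$. Then there is a $Q:\{0,1\}^w\to Z_N$ of degree less than $w-D$, such that $Q(0)=1$ and $Q(x)=0$ whenever $x\ne0$ and $\rho(x)=0$.*

**Proof:** Let $\delta$ be the indicator function of the origin, and put $Q(x)=(-1)^{|x|}(\delta(x)-\rho(x))$. Identify points with subsets of $[w]$. The coefficient of $\prod_{i\in S}x_i$ in $Q$ is
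$$\sum_{x\subseteq S}(-1)^{|S|-|x|}Q(x)=(-1)^{|S|}\big(F(0)-\rho[F]\big),\qquad\text{where } F=\prod_{i\notin S}(1-x_i).$$
This vanishes if $w-|S|\le D$. □

The next lemma is the only place where the coprimality of $M$ and $N$ is used. Its alphabet has only $O(\log M)$ letters, which is the source of the double logarithm in Theorem 9.

**Lemma 14** *There is a set $V$ of at most $4\log M+3$ integers, containing 0, with the following property. For every $\ell\geq1$ there is a weighting $\mu$ on $V^\ell$, supported on*
$$H=\{v\in V^\ell:\ v_1+\dots+v_\ell\equiv1\pmod M\},$$
*that imitates the origin on every function depending on fewer than $\ell/3$ coordinates.*

**Proof:** The binary expansion of $M$ gives a chain $1=c_0<c_1<\dots<c_L=M$ with $L\le2\log M$, in which every $c_i$ with $i\geq1$ is the sum of two earlier, possibly equal, terms. Let $V=\{0,\pm c_0,\dots,\pm c_L\}$. Call a triple in $V^3$ *balanced* if its sum is divisible by $M$. Let $G$ be any $Z_N$-module.

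*Claim 1. Let $f_1,f_2,f_3:V\to G$ vanish at 0. If $f_1(y_1)+f_2(y_2)+f_3(y_3)=0$ for all balanced triples, then $f_1=f_2=f_3=0$.*

The triples $(c,-c,0)$, $(c,0,-c)$ and $(0,c,-c)$, for $c\in V$, show that $f_1,f_2,f_3$ are one function $f$, and that $f(-c)=-f(c)$. If $c_i=c'+c''$ is a step of the chain, then the triple $(c',c'',-c_i)$ gives $f(c_i)=f(c')+f(c'')$. So $f(c)=cf(1)$ for all $c\in V$. The triple $(M,0,0)$ gives $Mf(1)=0$. As $M$ is invertible in $Z_N$, Claim 1 follows.

Call $F:V^\ell\to G$ *local* if it is a sum of functions that each depend on fewer than $\ell/3$ coordinates.

*Claim 2. A local function $F$ that vanishes on $H$ is identically zero.*

Let $v|_S$ be $v$ with the coordinates outside $S$ set to zero. By Möbius inversion,
$$F=\sum_{T\subseteq[\ell]}F_T,\qquad\text{where } F_T(v)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}F(v|_S).$$
The function $F_T$ depends only on the coordinates in $T$, and it vanishes when one of them is zero. Since $F$ is local, $F_T=0$ whenever $|T|\ge\ell/3$.

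Suppose that $F\ne0$, and choose $T$ of the largest size $d$ with $F_T\ne0$. Then $3d+1\le\ell$. So we can extend the elements of $T$ to disjoint triples of coordinates $I_1,\dots,I_d$, and choose a unit vector $e$ supported outside these triples. For $y^1,\dots,y^d\in V^3$, with $y^i$ placed on $I_i$, put
$$\Phi(y^1,\dots,y^d)=\sum_{S\subseteq[d]}(-1)^{d-|S|}F\Big(e+\sum_{i\in S}y^i\Big).$$
If all the $y^i$ are balanced, then all arguments of $F$ lie in $H$, and $\Phi=0$.

The contribution of $F_U$ to $\Phi$ cancels unless $U$ meets every triple. By the maximality of $d$,
$$\Phi(y^1,\dots,y^d)=\sum_U F_U(y^1+\dots+y^d),$$
where $U$ runs over the sets consisting of exactly one coordinate from each triple. As a function of any single $y^i$, therefore, $\Phi$ has the form considered in Claim 1. Applying Claim 1 to $y^1,\dots,y^d$ in turn removes the balance conditions one at a time. So $\Phi$ is identically zero. Taking all $y^i$ to be zero outside $T$, we get $F_T=0$, a contradiction. This proves Claim 2.

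Finally, let $E(v)$ be the vector that lists the values at $v$ of all $Z_N$-valued functions depending on fewer than $\ell/3$ coordinates. Let $G$ be the quotient of the module of all vectors of this length by the span of $\{E(v):v\in H\}$. The image of $E$ in $G$ is a local function that vanishes on $H$. By Claim 2 it vanishes at the origin, so $E(0)=\sum_{v\in H}\mu(v)E(v)$ for some coefficients $\mu(v)\in Z_N$. The constant function 1 is on the list, so $\mu$ is a weighting. □

We shall share each coordinate of $V^\ell$ among a small set of blocks. A standard random choice provides these sets.

**Lemma 15** *Let $0<\eta<1$, $a=\lceil6/\eta\rceil$ and $\ell\ge1$. There are non-empty sets $S_1,\dots,S_\ell\subseteq[\ell]$ of size at most $a$ such that, for every $T\subseteq[\ell]$ with $|T|\le(1-\eta)\ell$, fewer than $\ell/3$ indices $h$ satisfy $S_h\subseteq T$.*

**Proof:** Form each $S_h$ from $a$ independent uniform samples. Fix $T$ and a set of at least $\ell/3$ indices. The probability that $S_h\subseteq T$ for all these indices is at most $(1-\eta)^{a\ell/3}\le e^{-2\ell}$. There are at most $4^\ell$ such choices, and $4<e^2$. □

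The last lemma encodes letters by Boolean strings. It uses Edmonds' packing theorem [Edm65]: a matroid on a set $X$ with rank function $\mathrm{rk}$ has $L$ disjoint bases if and only if
$$|X\setminus A|\ge L\,(\mathrm{rk}\,X-\mathrm{rk}\,A)\quad\text{for all }A\subseteq X.$$

**Lemma 16** *Let $\Sigma$ be a finite set with a distinguished element 0, let $0<\eta\le1/4$, and let $u\ge\ln|\Sigma|/(2\eta^2)$ be a positive integer. There are a map $\varphi:\{0,1\}^u\to\Sigma$ with $\varphi(0)=0$ and weightings $\nu_\sigma$ on $\{0,1\}^u$, for $\sigma\in\Sigma$, such that*

*(i) $\nu_\sigma$ is supported on $\varphi^{-1}(\sigma)$, and $\nu_0$ is the point mass at the origin;*

*(ii) every $\nu_\sigma$ imitates the origin on all monomials of degree at most $(\frac12-\eta)u$.*

**Proof:** Let $N$ be a power of the prime $q$. Let $b$ be the number of monomials in (ii), and let $E(x)$ be the vector of their values at $x$. By Hoeffding's inequality,
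$$b\le2^ue^{-2\eta^2u}\le2^u/|\Sigma|.$$
The vectors $E(x)$, taken modulo $q$, define a matroid of rank $b$ on $\{0,1\}^u$. The maps $x\mapsto x\oplus y$ preserve the degrees of polynomials, so they are automorphisms of this matroid.

Fix a basis $B$. For any $A\subseteq\{0,1\}^u$ and any $y$ we have $|A\cap(B\oplus y)|\le\mathrm{rk}\,A$. Averaging over $y$ gives $|A|b/2^u\le\mathrm{rk}\,A$. Hence
$$2^u-|A|\ \ge\ \frac{2^u}{b}(b-\mathrm{rk}\,A)\ \ge\ |\Sigma|\,(b-\mathrm{rk}\,A).$$
By Edmonds' theorem there are $|\Sigma|$ disjoint bases. At least $|\Sigma|-1$ of them avoid the origin. Assign one of these to each $\sigma\ne0$, let $\varphi=\sigma$ on it, and let $\varphi=0$ on all remaining points.

The determinant of a basis is non-zero modulo $q$, so it is invertible modulo $N$. Thus $E(0)$ is a $Z_N$-linear combination of the vectors of the basis assigned to $\sigma$. The coefficients form $\nu_\sigma$. □

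**Proof of Theorem 9:** Put
$$a=\left\lceil\frac6\eta\right\rceil,\qquad \ell=\left\lceil\frac a\eta\right\rceil,\qquad u=\left\lceil\frac{\ell\ln(4\log m+3)}{2\eta^2}\right\rceil,\qquad w=\ell u.$$
Then $w=O(\eta^{-6}\log\log m)$. Take $V$ and $\mu$ from Lemma 14, and $S_1,\dots,S_\ell$ from Lemma 15. Take $\varphi$ and the $\nu_\sigma$ from Lemma 16, applied to $\Sigma=V^\ell$.

*The polynomial $P$.* Split $x\in\{0,1\}^w$ into blocks $x^1,\dots,x^\ell$ of length $u$. Let $\sigma(x)$ be the $\ell\times\ell$ matrix over $V$ whose $i$-th row is $\varphi(x^i)$. For any such matrix $\sigma$, let $\xi_h(\sigma)$ be the first non-zero entry among the $\sigma_{ih}$ with $i\in S_h$, or 0 if there is none. Define
$$P(x)=1-\sum_{h=1}^{\ell}\xi_h(\sigma(x))\pmod M.$$
Then $P(0)=1$. Each summand depends on at most $a$ blocks, so $\deg P\le au\le\eta w$.

*The weighting $\rho$.* For $h\in[\ell]$ and $c\in V$ we define a weighting $\lambda_{h,c}$ on columns, that is, on $V^\ell$. For $c=0$ it is the point mass at the zero column. For $c\ne0$ and each non-empty $U\subseteq S_h$, it gives weight $(-1)^{|U|+1}$ to the column $c\mathbf 1_U$, which equals $c$ on $U$ and 0 elsewhere. All other columns have weight zero.

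If a function $f$ of the column ignores some coordinate in $S_h$, then $\sum_{U\subseteq S_h}(-1)^{|U|}f(c\mathbf 1_U)=0$. Consequently,
$$\lambda_{h,c}[f]=f(0)\quad\text{for every }c\in V\text{ and every such }f. \tag{2}$$

Write $\sigma_{i\bullet}$ for the rows and $\sigma_{\bullet h}$ for the columns of a matrix $\sigma$, and put
$$\rho(x)=\sum_{v\in V^\ell}\mu(v)\sum_{\sigma\in V^{\ell\times\ell}}\ \prod_{h=1}^{\ell}\lambda_{h,v_h}(\sigma_{\bullet h})\prod_{i=1}^{\ell}\nu_{\sigma_{i\bullet}}(x^i).$$
If $\rho(x)\ne0$, then some term of this sum is non-zero. For that term, $\sigma=\sigma(x)$, $\xi_h(\sigma)=v_h$ for all $h$, and $v\in H$. Hence
$$\rho(x)\ne0\ \Longrightarrow\ P(x)=0. \tag{3}$$
In particular, $\rho(0)=0$.

*The weighting $\rho$ imitates the origin.* Let $F(x)=\prod_iF_i(x^i)$ be a monomial of degree at most
$$D=(1-\eta)(\tfrac12-\eta)w.$$
Let $T$ be the set of those $i$ for which $\deg F_i>(\frac12-\eta)u$. Then $|T|\le(1-\eta)\ell$. Define
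$$F'(\sigma)=\prod_i\nu_{\sigma_{i\bullet}}[F_i],\qquad F''(v)=\sum_\sigma F'(\sigma)\prod_h\lambda_{h,v_h}(\sigma_{\bullet h}).$$
Then $\rho[F]=\mu[F'']$. Since $\nu_0$ and the $\lambda_{h,0}$ are point masses at the origin, $F''(0)=F'(0)=F(0)$.

By Lemma 16(ii), $F'$ depends only on the rows in $T$. If $S_h\not\subseteq T$, then by (2) the summation over column $h$ amounts to setting that column to zero, whatever $v_h$ is. So $F''$ depends only on the $v_h$ with $S_h\subseteq T$. By Lemma 15 there are fewer than $\ell/3$ of these. Lemma 14 now gives
$$\rho[F]=\mu[F'']=F''(0)=F(0).$$
The case $F=1$ shows that $\rho$ is a weighting.

*The polynomial $Q$.* Lemma 13 gives a $Q$ with $Q(0)=1$ and
$$\deg Q<w-D\le(\tfrac12+2\eta)w.$$
If $x\ne0$ and $Q(x)\ne0$, then $\rho(x)\ne0$, and so $P(x)=0$ by (3). □

## 5 On almost all moduli

Over a single field, the entrywise product of $r$ matrices or tensors of rank at most $t$ has rank at most $t^r$. We show that almost all large primes are indistinguishable from the complex numbers for our problem, so that this inequality applies. We need the following special case of the arithmetic Nullstellensatz.

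**Theorem 17 ([KPS01, Theorem 1])** *Let $f_1,\dots,f_L$ be integer polynomials in $\kappa$ variables, of degree at most 3 and with coefficients in $\{0,\pm1\}$, that have no common complex zero. Then the ideal that they generate over the integers contains a positive integer $E$ with*
$$\ln E\le4\kappa(\kappa+1)3^\kappa\big(\ln L+3(\kappa+7)\ln(\kappa+1)\big).$$
□

**Lemma 18** *For every $n\geq1$ there are positive integers $E_n$ and $E_n'$, with $\log E_n\le2^{O(n^2)}$ and $\log E'_n\le2^{O(n^6)}$, such that the following holds for every $m$ with exactly $r$ prime-power factors.*

*(i) If none of these factors divides $E_n$, then $\mathrm{DP}_m(n)=\lceil n^{1/r}\rceil$.*

*(ii) If none of them divides $E'_n$, then $\mathrm{MP}_m(n)\ge n^{\omega/r}$.*

**Proof:** Let $\tau$ be the 0-1 coefficient array of the exact problem. In (i) it is the $n\times n$ identity matrix, and we consider $1\le t\le n$. In (ii) it is the matrix multiplication tensor, which has $n^6$ entries, and we consider $1\le t\le n^3$.

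For each such $t$ and each set $Z$ of zero positions of $\tau$, consider the system $\mathcal S(t,Z)$ of equations saying that a sum of $t$ rank-one arrays equals 1 on the support of $\tau$ and 0 on $Z$. The unknowns are the entries of the factors of these rank-one arrays. The equations have degree at most 3 and coefficients in $\{0,\pm1\}$.

In (i) there are at most $n2^{n^2}$ systems, each with at most $2n^2$ unknowns and $n^2$ equations. In (ii) there are at most $n^32^{n^6}$ systems, each with at most $3n^5$ unknowns and $n^6$ equations. Let $E_n$, respectively $E'_n$, be the product of the integers given by Theorem 17 for all the systems with no complex solution. The stated size bounds follow. If a system is soluble modulo a number that does not divide this product, then it is soluble over the complex numbers.

Now take an optimal circuit, with $t$ multiplication gates. The classical algorithms show that $t$ lies in the range considered. The coefficient array of the circuit is a sum of $t$ rank-one arrays over $Z_m$. Let $Z_h$ be the set of zero positions of $\tau$ in which this array vanishes modulo the $h$-th prime-power factor. By Definition 1, the sets $Z_1,\dots,Z_r$ cover all zero positions of $\tau$.

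The system $\mathcal S(t,Z_h)$ is soluble modulo the $h$-th factor, so it has a complex solution. This gives $r$ complex arrays of rank at most $t$ whose entrywise product is $\tau$. Hence the complex rank of $\tau$ is at most $t^r$. This rank is $n$ in (i), and at least $n^\omega$ in (ii) [BCS97, Chapter 15]. The upper bound in (i) is Lemma 4(i). □

**Proof of Theorem 7:** Multiply all the $E_n$ with $n\le cs^{1/2}$ and all the $E'_n$ with $n\le cs^{1/6}$. If $c$ is a small enough absolute constant and $s$ is large, then the logarithm of the product is at most $2^{s/2}$. So the product has at most $2^{s/2}$ prime divisors. There are $\Omega(2^s/s)$ primes up to $2^s$. The probability that one of the $r$ chosen primes divides the product is therefore $O(rs2^{-s/2})$. If none does, Lemma 18 applies to all these $n$. □

## 6 Open problems

We have shown that $n^{o(1)}$ multiplications suffice for all non-prime-power moduli with $2^{(\log n)^{o(1)}}$ digits, and that this fails for moduli with $n^{\Omega(1)}$ digits. Do they suffice for all such moduli with $n^{o(1)}$ digits? By Lemma 11, it would be enough to replace $\frac12+2\eta$ by $\eta$ in Theorem 9, with any dependence of the constant on $\eta$. In our construction, each further halving of the exponent multiplies the number of variables by another factor of order $\log\log m$.

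It also remains open whether non-symmetric pairs can improve the order of the exponent in Theorem 3 for a fixed modulus such as 6.
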